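\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bff}{{\boldsymbol f}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Number of Maximal Levenshtein Anticodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Insertions and deletions are typical errors in DNA storage, and between words of equal length they are measured by the \emph{Fixed Length Levenshtein} (\emph{FLL}) metric. Work on maximal anticodes in this metric has concentrated on their extreme sizes. We ask how many there are and how large a typical one is. For a fixed alphabet size $m\ge2$ and a fixed diameter $t\ge1$, we show that the number of maximal anticodes of length $n$ is $\Theta(m^nn^{\kappa})$ for an integer $\kappa=\kappa(m,t)$. For $t=1$ this number is asymptotic to $\frac{m-1}{2}n^2m^n$, almost every maximal anticode has exactly four codewords, and the average size is $4+O(1/n)$. As $t$ grows, $\kappa$ lies between $t^{(1-o(1))t}$ and $t^{O(t)}$, whereas in the Hamming metric the exponent is at most exponential in $t$. The upper bound comes from a Helly-type theorem: for all lengths and alphabets, every intersection of balls with radius $t$ is the intersection of $(2t)^{O(t)}$ of them.
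\end{abstract}

\section{Introduction}

Data stored in DNA~\cite{CGK12} is exposed to deletions and insertions during both synthesis and sequencing. Codes for these errors are less understood than codes for substitutions, in part because the underlying space is irregular. Its local structure changes from word to word, so even simple counting questions about balls and sets of small diameter need new arguments.

The \textbf{\emph{Fixed Length Levenshtein (FLL) distance}} $d_\ell(\bx,\by)$ of $\bx,\by\in\Z_m^n$ is the least $t$ such that the two words share a subsequence of length $n-t$. An \emph{anticode with diameter $t$} is a set of words whose pairwise distances are at most $t$. Thus, a code correcting $t$ deletions contains at most one of these words. The anticode is \emph{maximal} if no word can be added to it.

Bar-Lev, Etzion, and Yaakobi~\cite{BEY21,BEY23} computed the minimum, maximum, and average size of an FLL ball with radius one. For binary maximal anticodes with diameter one and length $n>2$ they computed the first two quantities, which are $4$ and $n+1$. Large anticodes with any diameter were constructed in~\cite{CKK12}. Yu, Ge, and Schwartz~\cite{YGS} recently determined the maximum size for every fixed alphabet and diameter and all large $n$, in terms of the largest deletion-insertion spheres. These results concern the extremes. They do not say how many maximal anticodes there are, or where between the extremes a typical one lies, and we are not aware of earlier work on either question.

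More is known in the Hamming metric. Alon, Jin, and Sudakov~\cite{AJS} proved that if $N$ pairs of words $(\bx_i,\by_i)$ are such that $\bx_i$ and $\by_j$ are at Hamming distance more than $t$ exactly when $i=j$, then $N\le2^{t+1}$. It follows that there are $O(m^nn^{t2^{t+1}})$ maximal Hamming anticodes with diameter $t$. Their structure was studied in~\cite{BS}, and all Hamming anticodes, maximal or not, were counted asymptotically on the logarithmic scale in~\cite{HR}. These works rely on a fixed correspondence between the coordinates of different words, which the FLL metric lacks.

In this paper we prove that, for fixed $m\ge2$ and $t\ge1$, the number of maximal FLL anticodes is $\Theta(m^nn^\kappa)$ for an integer $\kappa=\kappa(m,t)$. As $t\to\infty$, uniformly in $m$,
$$t^{(1-o(1))t}\le\kappa(m,t)\le t^{O(t)}.$$
Hence the exponent grows faster than in the Hamming metric. For diameter one we show that $\kappa=2$ and find the leading constant. We also describe all but a fraction $O(1/n)$ of the maximal anticodes explicitly. They have four codewords, and the average size tends to $4$, so the minimum found in~\cite{BEY21} is the typical value. In contrast, for a large fixed $t$ and $n\to\infty$, almost every maximal anticode has at least $t^{(1-o(1))t}$ codewords.

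The paper has four more sections. Section~\ref{sec:pre} collects notation and basic tools. Section~\ref{sec:helly} shows that an intersection of balls is determined by a bounded number of them. The order of growth and the bounds on $\kappa$ are derived in Section~\ref{sec:number}, and diameter one is treated in Section~\ref{sec:one}.

\section{Preliminaries}
\label{sec:pre}

Let $\Z_m=\{0,1,\ldots,m-1\}$, where $m\ge2$. A \emph{factor} of a word $\bx$ is a segment $\bx_{[i,j]}=x_i\cdots x_j$, taken together with its location. A word has \emph{period} $\pi$ if $x_i=x_{i+\pi}$ whenever both symbols exist. It is \emph{alternating} if it is a prefix of $\sigma\sigma'\sigma\sigma'\cdots$ for some $\sigma\ne\sigma'$.

\begin{definition}
An \textbf{\emph{alignment}} of $\bx$ with $\by$ is an order-preserving matching of some symbols of $\bx$ to equal symbols of $\by$. Its \textbf{\emph{cost}} is the total number of unmatched symbols in the two words. The least cost is denoted by $d(\bx,\by)$.
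\end{definition}

The function $d$ is a metric on words of all lengths, and $d=2d_\ell$ on $\Z_m^n$. We often use the standard identity $d(\bp\bx\bs,\bp\by\bs)=d(\bx,\by)$.

\begin{definition}
The \textbf{\emph{FLL $t$-ball}} centered at $\bx\in\Z_m^n$ is $L_t(\bx)=\{\by\in\Z_m^n: d_\ell(\bx,\by)\le t\}$. The number of maximal anticodes with diameter $t$ in $\Z_m^n$ is denoted by $M_m(n,t)$.
\end{definition}

Clearly $|L_t(\bx)|\le(mn^2)^t$. A set $\cA\subseteq\Z_m^n$ is a maximal anticode with diameter $t$ if and only if
\begin{equation}\label{eq:max}
\cA=\bigcap_{\bx\in\cA}L_t(\bx).
\end{equation}

Let $D_1(\bz)$ and $I_1(\bz)$ be the sets of words obtained from $\bz$ by one deletion and by one insertion, respectively. We call both sets \emph{spheres}. They are anticodes with diameter one. The next lemma is known; see~\cite{L01,CKNY}.

\begin{lemma}\label{lem:two}
Let $\bx=\bp\bu\bs$ and $\by=\bp\bu'\bs$ be distinct words of equal length, where $\bp$ and $\bs$ are their longest common prefix and suffix.
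\begin{enumerate}
\item Each of $D_1(\bx)\cap D_1(\by)$ and $I_1(\bx)\cap I_1(\by)$ has at most two words, and these words begin with $\bp$.
\item If $|D_1(\bx)\cap D_1(\by)|=2$, then $\bu,\bu'$ are the two alternating words of some length $k+1\ge2$ on the same two symbols. The intersection consists of the words $\bp\ba\bs$, where $\ba$ is alternating of length $k$ on these symbols.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The bound of two is due to Levenshtein~\cite{L01}. If $\bx$ and $\by$ begin with $\sigma$, then so does every word in either intersection, since otherwise $\bx=\by$. Hence $\bp$, and likewise $\bs$, can be removed symbol by symbol. If $|\bu|=1$, only the empty word is in $D_1(\bu)\cap D_1(\bu')$. Otherwise, a word in this set omits the first symbol of one of $\bu,\bu'$ and the last symbol of the other. Both choices succeed only if $u_{i+1}=u'_i$ and $u'_{i+1}=u_i$ for all $i$, which gives 2).
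\end{IEEEproof}

The distinction between periodic and aperiodic factors is a standard tool in approximate pattern matching; see e.g.~\cite{CH02}. We use it in the following form.

\begin{definition}
Let $R\ge1$. A \textbf{\emph{window}} is a factor of length $2R+1$. It is \textbf{\emph{periodic}} if it has a period at most $R$, and \textbf{\emph{aperiodic}} otherwise. A \textbf{\emph{loop}} at $\bz$ is a sequence of alignments leading from $\bz$ back to $\bz$ with total cost at most $R$. A window of $\bz$ \textbf{\emph{survives}} the loop if each alignment in turn matches all its symbols to consecutive symbols.
\end{definition}

\begin{lemma}\label{lem:win}
The following hold for every word $\bz$ and every loop at $\bz$.
\begin{enumerate}
\item In a family of pairwise disjoint windows, at most $R$ do not survive.
\item A surviving window returns displaced by at most $R$ positions. If it is aperiodic, it returns to its own place.
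\item Periodic windows that start at consecutive positions have the same least period $\pi$, and their union has period $\pi$. Equal factors of this union with length at least $\pi$ start at positions congruent modulo $\pi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
An unmatched symbol destroys at most one of the disjoint windows and moves each of the others by at most one position. A window that returns with displacement $o\ne0$ has period $|o|$. This proves 1) and 2).

Two consecutive windows with least periods $\pi,\pi'\le R$ overlap in $2R\ge\pi+\pi'$ symbols. By the theorem of Fine and Wilf~\cite{FW65}, the overlap has period $\gcd(\pi,\pi')$. It contains a full period of each window, so both windows have this period, and $\pi=\pi'$. Since $\pi$ is least, the $\pi$ cyclic shifts of a period are distinct, which gives the last claim.
\end{IEEEproof}

\begin{lemma}[Bollob\'as~\cite{B65}]\label{lem:bol}
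Let $A_1,\ldots,A_N$ be sets of size at most $a$ and let $B_1,\ldots,B_N$ be sets of size at most $b$. If $A_i\cap B_j=\varnothing$ exactly when $i=j$, then $N\le\binom{a+b}{b}$.
\end{lemma}

\section{Intersections of Balls}
\label{sec:helly}

In this section we prove an analogue of the theorem of~\cite{AJS} for deletions and insertions. We describe all words by edits of one word $\bz$. The main step shows that, under suitable conditions, moving edits of $\by$ to places unrelated to the edits of $\bx$ cannot bring $\by$ closer to $\bx$. It uses the addition and removal of whole periods, a device that also appears in~\cite{YGS}.

Fix a word $\bz$ and an integer $r\ge1$, and let
$$R=4r,\qquad G=(R+1)(2R+1).$$
A position $p\in[1,|\bz|+1]$ is a \emph{break} if $p=1$ or if no periodic window of $\bz$ starts at $p$. The \emph{rank} $\rk(p)$ is the number of breaks in $[1,p]$. A \emph{stretch} is a maximal interval without breaks. By Lemma~\ref{lem:win}, the windows starting in a stretch have a common least period, which we call the period of the stretch.

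An alignment of $\bz$ with another word is described by a list of \emph{edits} $(p_1,e_1),\ldots,(p_k,e_k)$, ordered from left to right. The operation $e_s$ is either ``delete'', applied to the symbol in position $p_s$ of $\bz$, or ``insert $\sigma$'', applied just before that position. For every word we fix a shortest list. Omitting $h$ edits from a list changes the resulting word by at most $h$ in the metric $d$.

\begin{definition}
Let $d(\bz,\by)\le r$, and let $(p_s,e_s)_{s=1}^k$ be the list of $\by$. The \textbf{\emph{type}} of $\by$ consists of $k$, the operations $e_s$, the numbers $\min\{p_{s+1}-p_s,4G\}$, and one label for each $s$. The label is $*$ if $p_s$ is within distance $2G$ of a break. Otherwise it is the residue of $p_s$ modulo the period of its stretch. Let
$$F(\by)=\{(s,0,p_s),\ (s,1,\rk(p_s)) : 1\le s\le k\}.$$
\end{definition}

\begin{definition}
Let $d(\bz,\bx)\le2r$. A rank is \textbf{\emph{close}} to $\bx$ if it differs by at most $2G$ from the rank of an edit position of $\bx$. A position is \textbf{\emph{close}} to $\bx$ if it is within distance $2G$ of an edit position of $\bx$, or of a break with rank $\rho$ or $\rho+1$ for a close rank $\rho$. Let $E(\bx)$ consist of all triples $(s,0,p)$ and $(s,1,\rho)$, where $1\le s\le r$, $p$ is a close position, and $\rho$ is a close rank.
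\end{definition}

Note that $|F(\by)|\le2r$ and $|E(\bx)|=O(r^2G^2)=O(r^6)$.

\begin{lemma}\label{lem:compare}
Let $d(\bz,\bx)\le2r$, and let $\by,\by'$ be words of the same type within distance $r$ of $\bz$. If $d(\bx,\by')\le r$ and
\begin{equation}\label{eq:feat}
F(\by')\cap E(\bx)\subseteq F(\by),
\end{equation}
then $d(\bx,\by)\le d(\bx,\by')$.
\end{lemma}
\begin{IEEEproof}
Let $p_s$ and $p'_s$ be the edit positions of $\by$ and $\by'$.

\noindent\textbf{Step 1 -} We first remove the edits that cannot interact with $\bx$. Consider the loop $\bz\to\by'\to\bx\to\bz$ formed by the list of $\by'$, an optimal alignment of $\by'$ with $\bx$, and the list of $\bx$. Cut $\bz$ after the first symbol of every surviving aperiodic window, and cut $\by'$ and $\bx$ at the corresponding places. By Lemma~\ref{lem:win}, these windows return to their own places. Hence all three alignments split into alignments of corresponding pieces. Position $|\bz|+1$ is assigned to the last piece.

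A piece of $\bz$ contains fewer than $2G$ breaks. Indeed, apart from position $1$ and the last $2R+1$ positions of the piece, each break starts an aperiodic window inside the piece. Any $G$ such windows include $R+1$ disjoint ones, and one of these would survive and would have been cut.

Let $h$ be the number of edits of $\by'$ in pieces that have no edit of $\bx$. Omit these edits from the list of $\by'$, and omit the edits with the same indices from the list of $\by$. Call the resulting words $\by'_1$ and $\by_1$. On each such piece $\bx$ agrees with $\bz$. Since the list of $\by'$ is shortest, aligning $\by'$ with $\bx$ on this piece costs at least the number of edits omitted from it. Therefore
\begin{equation}\label{eq:step1}
d(\bx,\by'_1)\le d(\bx,\by')-h,\qquad d(\by_1,\by)\le h.
\end{equation}
Every remaining edit of $\by'$ shares a piece with an edit of $\bx$, so its rank is close to $\bx$. By~(\ref{eq:feat}), $\rk(p_s)=\rk(p'_s)$ for all remaining $s$.

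\noindent\textbf{Step 2 -} Split the remaining edits into \emph{clusters} wherever two consecutive positions differ by at least $4G$. Since the types agree, the clusters have the same indices in both lists, and $p_s-p'_s$ is constant on each cluster. Call a cluster \emph{fixed} if this constant is zero, and \emph{loose} otherwise.

For $s$ in a loose cluster, (\ref{eq:feat}) shows that $p'_s$ is not a close position. Its rank is close, so $p'_s$ is at distance more than $2G$ from every break and from every edit position of $\bx$. Since the labels and ranks agree, $p_s$ is also at distance more than $2G$ from every break. It lies in the same stretch as $p'_s$, and it is congruent to $p'_s$ modulo the period $\pi$ of this stretch.

Let $a$ and $b$ be the first and last positions of a loose cluster in the list of $\by'_1$, and let $J'=[a-2G,b+2G-1]$. Let $J$ be the corresponding interval for $\by_1$. The two intervals lie in one stretch and differ by a multiple of $\pi$, and $J'$ contains no edit position of $\bx$. In each list, the intervals of different loose clusters are disjoint and contain no edit of a fixed cluster.

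\noindent\textbf{Step 3 -} By~(\ref{eq:step1}), an optimal alignment of $\by'_1$ with $\bx$ gives a loop $\bz\to\by'_1\to\bx\to\bz$. For each loose cluster, Lemma~\ref{lem:win} provides surviving windows $U$ inside $[a-G,a-1]$ and $V$ inside $[b+1,b+G]$. Let $Z$ be the factor of $\bz$ from the start of $U$ to the end of $V$. Let $Y$ and $X$ be the factors of $\by'_1$ and $\bx$ delimited in the same way by the images of $U$ and $V$.

Both windows return inside $J'$, where $\bx$ has no edit. Thus $X$ equals a factor of the stretch that begins with $U$ and ends with $V$. By Lemma~\ref{lem:win}, $X$ is obtained from $Z$ by adding or removing whole periods.

Let $\bw$ be obtained from $\by'_1$ by replacing $Y$ with $X$ for every loose cluster. The optimal alignment aligns each $Y$ with its $X$, and so
\begin{equation}\label{eq:step3}
d(\bx,\bw)+\sum d(X,Y)\le d(\bx,\by'_1),
\end{equation}
where the sum is over the loose clusters.

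In $\by_1$, the same cluster turns the translate of $Z$ inside $J$ into the same word $Y$. We claim that replacing these copies of $Y$ with $X$ also gives $\bw$. The fixed clusters act identically in the two lists. Cut the stretches at the edits of the fixed clusters. Since both lists are ordered by index, the intervals $J$ and $J'$ of a loose cluster lie in the same resulting segment. In both constructions this segment becomes a word with period $\pi$ and with its original first $\pi$ symbols. In both, its length changes by the sum of $|X|-|Z|$ over its loose clusters. This proves the claim.

It follows that $d(\bw,\by_1)\le\sum d(X,Y)$. Now (\ref{eq:step3}) gives $d(\bx,\by_1)\le d(\bx,\by'_1)$, and (\ref{eq:step1}) completes the proof.
\end{IEEEproof}

The next lemma removes the dependence on the alphabet. It is based on the diagonal method for computing edit distance~\cite{U85}.

\begin{lemma}\label{lem:hash}
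Let $d(\bx,\by)>r$ and $Q=2(2r+1)(r+1)$. If a uniformly random map from the alphabet to $\Z_Q$ is applied to both words, then their distance remains greater than $r$ with probability at least $1/2$.
\end{lemma}
\begin{IEEEproof}
Let $\delta(i,j)=d(\bx_{[1,i]},\by_{[1,j]})$. Appending one symbol to each of two words lengthens their longest common subsequence by at most one, so $\delta(i+1,j+1)\ge\delta(i,j)$. Equality holds if $x_{i+1}=y_{j+1}$. Call $(i,j)$ \emph{critical} if $\delta(i,j)\le r$ and the inequality is strict. A critical pair has $|i-j|\le r$, and each value of $i-j$ admits at most $r+1$ critical pairs. Hence, with probability at least $1/2$, the map separates $x_{i+1}$ from $y_{j+1}$ for every critical pair.

Suppose that this happens and that the images have an alignment of cost at most $r$. Follow it from left to right. An unmatched symbol raises $\delta$ by at most one, and no match occurs at a critical pair. By induction, $\delta$ never exceeds the cost paid so far. Thus $d(\bx,\by)\le r$, a contradiction.
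\end{IEEEproof}

\begin{theorem}\label{thm:pairs}
There is an absolute constant $C$ with the following property. Let $r\ge1$, and let $\bx_1,\ldots,\bx_N,\by_1,\ldots,\by_N$ be words over any alphabet such that $d(\bx_i,\by_j)>r$ exactly when $i=j$. Then $N\le(2r)^{Cr}$.
\end{theorem}
\begin{IEEEproof}
A map of the alphabet does not increase distances. By Lemma~\ref{lem:hash}, after discarding at most half of the pairs we may assume that the alphabet is $\Z_Q$. We may also assume that $N\ge3$. Let $\bz=\bx_1$. For $i\ge2$ we have $d(\bz,\by_i)\le r$. Passing through $\by_j$ with $j\notin\{1,i\}$ gives $d(\bz,\bx_i)\le2r$.

Consider the indices $i\ge2$ for which $\by_i$ has a given type, and let
$$A_i=E(\bx_i)\setminus F(\by_i),\qquad B_i=F(\by_i).$$
Then $A_i\cap B_i=\varnothing$. If $A_i\cap B_j=\varnothing$ for some $i\ne j$, then Lemma~\ref{lem:compare} gives $d(\bx_i,\by_i)\le d(\bx_i,\by_j)\le r$, which is false. By Lemma~\ref{lem:bol}, there are at most $\binom{O(r^6)}{2r}$ such indices. The number of types is at most
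$$(r+1)\big((Q+1)(4G+1)(R+1)\big)^r.$$
The product of these two bounds is $(2r)^{O(r)}$.
\end{IEEEproof}

\begin{corollary}\label{cor:helly}
For every $t\ge1$ there is an integer $H_t\le(2t)^{O(t)}$ such that, for all $m$ and $n$, every family of FLL $t$-balls in $\Z_m^n$ has a subfamily of at most $H_t$ balls with the same intersection.
\end{corollary}
\begin{IEEEproof}
Take a minimal subfamily $L_t(\bx_1),\ldots,L_t(\bx_N)$ with the same intersection. For each $j$, some word $\by_j$ lies in all these balls except $L_t(\bx_j)$. Apply Theorem~\ref{thm:pairs} with $r=2t$.
\end{IEEEproof}

In particular, if every $H_t$ or fewer balls of a family have a common word, then so does the whole family.

\section{The Number of Maximal Anticodes}
\label{sec:number}

\subsection{The Order of Growth}

Balogh et al.~\cite{BDDLS} counted maximal intersecting families through small subfamilies that determine them. Corollary~\ref{cor:helly} makes the same approach available here. By~(\ref{eq:max}), a maximal anticode is determined by a list of $H_t$ of its codewords, all of which lie in the ball centered at the first. Also, every word lies in some maximal anticode. Hence
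\begin{equation}\label{eq:crude}
m^n(mn^2)^{-t}\le M_m(n,t)\le m^n(mn^2)^{tH_t}.
\end{equation}

To obtain a single exponent we use two standard facts on finite automata. First, relations on words of equal length that are recognized by an automaton reading the words in parallel are closed under Boolean operations and quantification~\cite{KN95}. Second, let $c_n$ be the number of words of length $n$ in a regular language. Then $c_n$ has a rational generating function. Moreover, there is an integer $P$ such that, on each residue class modulo $P$, either $c_n$ is eventually zero or $c_n\sim c\,n^k\beta^n$ with $c,\beta>0$ and an integer $k\ge0$~\cite[Theorem~V.3]{FS09}.

\begin{theorem}\label{thm:order}
For fixed $m\ge2$ and $t\ge1$, the sequence $M_m(n,t)$ has a rational generating function, and
$$M_m(n,t)=\Theta\big(m^nn^{\kappa(m,t)}\big)$$
for an integer $\kappa(m,t)$ with $0\le\kappa(m,t)\le2tH_t\le(2t)^{O(t)}$.
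\end{theorem}
\begin{IEEEproof}
The relation $d_\ell(\bx,\by)\le t$ is recognized by a nondeterministic automaton. It guesses at most $t$ deletions in each word and compares the remaining symbols, using a queue of length at most $t$. The lexicographic order is recognized as well.

Consider the $H_t$-tuples of words of equal length for which $\bigcap_iL_t(\bx_i)$ satisfies~(\ref{eq:max}), and which are lexicographically first among the tuples with this intersection. By the first fact, they form a regular language over $\Z_m^{H_t}$. By Corollary~\ref{cor:helly}, it has exactly $M_m(n,t)$ words of length $n$. The second fact and~(\ref{eq:crude}) now give $M_m(n,t)\sim c\,n^km^n$ on each residue class, where $0\le k\le2tH_t$.

It remains to show that $k$ is the same for all classes. Given a maximal anticode $\cA$ of length $n$, extend $\{0\bx:\bx\in\cA\}$ to a maximal anticode of length $n+1$. Since $\cA$ is maximal, no further word beginning with $0$ is added, so $\cA$ can be recovered. Thus $M_m(n,t)$ is nondecreasing in $n$, and the exponents agree.
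\end{IEEEproof}

Every anticode is a subset of a maximal one. This gives an FLL counterpart, for fixed diameter, of the result of~\cite{HR}.

\begin{corollary}
Fix $m\ge2$ and $t\ge2$, and let $A$ be the maximum size of an anticode with diameter $t$ in $\Z_m^n$, which is $\Theta(n^t)$ by~\cite{YGS}. The number of all anticodes with diameter $t$ is $2^{A+O(n)}=2^{(1+o(1))A}$.
\end{corollary}

\subsection{A Lower Bound on the Exponent}

The \emph{place} of a one in a binary word is the number of zeros before it. Consider two binary words with the same number of zeros and with $W$ ones each. Suppose that an alignment matches $h$ pairs of ones. Let $o_1,\ldots,o_h$ be their \emph{offsets}, that is, the place in the second word minus the place in the first, and let $o_0=o_{h+1}=0$. Comparing the numbers of zeros between consecutive matched ones shows that the cost is at least
\begin{equation}\label{eq:cost}
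2(W-h)+\sum_{i=0}^h|o_{i+1}-o_i|.
\end{equation}
Conversely, every order-preserving matching of ones extends to an alignment with exactly this cost.

In the next construction a long run of ones forces a large offset near the end of the words. Any nondecreasing sequence of offsets leading up to it is then free of further charge.

\begin{lemma}\label{lem:gadget}
For all large $t$ there are a set $\cX$ of size $t^{(1-o(1))t}$ and binary words $\bff_\alpha,\bg_\alpha$, $\alpha\in\cX$, of a common length, such that $d_\ell(\bff_\alpha,\bg_\alpha)=t$ and, for $\alpha\ne\beta$,
$$d_\ell(\bff_\alpha,\bg_\beta),\ d_\ell(\bff_\alpha,\bff_\beta),\ d_\ell(\bg_\alpha,\bg_\beta)\le t-1.$$
\end{lemma}
\begin{IEEEproof}
Let
$$s=\lceil\log_2t\rceil,\quad K=\Big\lfloor\frac{t}{s+2}\Big\rfloor,\quad \Delta=\Big\lfloor\frac{K}{2(s+1)}\Big\rfloor,$$
and let $k=sK$ and $T=t-k+s$. Then $2\Delta(s+1)+K\le T\le t$. Let $\cX$ be the set of $s\times K$ arrays with entries in $\{0,\ldots,\Delta-1\}$ whose first and last columns are zero. Its size is $\Delta^{s(K-2)}=t^{(1-o(1))t}$.

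Every word will have $4t(k+2)$ zeros. Let $b_{ij}=4t((i-1)K+j)$ and $b=4t(k+1)$. The word $\bff_\alpha$ has a single one at each place $b_{ij}+\alpha_{ij}$, and a run of $t+1$ ones at place $b$. The word $\bg_\beta$ has a single one at each place $b_{ij}+2\Delta i+K-j+\beta_{ij}$, and a run of $t+1$ ones at place $b+T$. Matching only the long runs gives
$$d_\ell(\bff_\alpha,\bff_\beta),\ d_\ell(\bg_\alpha,\bg_\beta)\le k\le t-1.$$

Between $\bff_\alpha$ and $\bg_\beta$, the two ones of cell $(i,j)$ have offset
$$o_{ij}=2\Delta i+K-j+\beta_{ij}-\alpha_{ij}.$$
These offsets lie in $[0,T]$, and $o_{i+1,j}>o_{ij}$.

If $\alpha\ne\beta$, then some row of $\beta-\alpha$ is nonzero, and it begins and ends with zero. It therefore increases at some step, which gives $o_{i,j+1}\ge o_{ij}$ for some $i,j$. Match the long runs and the $s+1$ cells
$$(1,j),\ldots,(i,j),(i,j+1),\ldots,(s,j+1).$$
The offsets are nondecreasing, so (\ref{eq:cost}) equals $2(k-s-1)+2T=2(t-1)$.

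Now let $\alpha=\beta$. Matching the long runs and the first column costs $2t$. Conversely, consider an alignment of cost at most $2t$. By~(\ref{eq:cost}), all its offsets have absolute value at most $t$. Hence it matches ones only within a cell or within the long runs, and it matches at least one pair in the long runs. Suppose that it matches $h_i$ cells of row $i$. The offsets decrease strictly along a row, so before reaching $T$ they descend by at least $\sum_i(h_i-1)$ in total. By~(\ref{eq:cost}), the cost is at least
$$2\Big(k-\sum_ih_i\Big)+2T+2\sum_i(h_i-1)=2t.$$
Thus $d_\ell(\bff_\alpha,\bg_\alpha)=t$.
\end{IEEEproof}

None of the balls $L_{t-1}(\bff_\alpha)$ can be omitted without changing their intersection. Hence the best constant in Corollary~\ref{cor:helly} is $t^{\Theta(t)}$, already for binary words.

To obtain many maximal anticodes, we give each pair $\bff_\alpha,\bg_\alpha$ an insertion of its own. The analogous step for intersecting families, adding a new point to each disjoint pair, goes back to Erd\H{o}s and Lov\'asz~\cite{EL75}; see~\cite{NP15} for the use of set pairs in counting.

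\begin{theorem}\label{thm:lower}
As $t\to\infty$, uniformly in $m\ge2$,
$$t^{(1-o(1))t}\le\kappa(m,t)\le t^{O(t)}.$$
\end{theorem}
\begin{IEEEproof}
The upper bound is part of Theorem~\ref{thm:order}. For the lower bound, take the words of Lemma~\ref{lem:gadget}. Let $\bs=(0^t10^t)^{t+1}$ and $n_0=|\bff_\alpha\bs|$. We claim that for all $\bv,\bv'\in\Z_m^{n-n_0}$,
\begin{equation}\label{eq:sep}
d_\ell(\bff_\alpha\bs\bv,\bg_\alpha\bs\bv')\le t\quad\Longrightarrow\quad\bv=\bv'.
\end{equation}
An alignment of cost at most $2t$ leaves at most $t$ symbols of each word unmatched, and it displaces each matched symbol by at most $t$ positions. So one of the $t+1$ ones of $\bs$ is matched, necessarily to its own copy. Cutting there shows that the cost is at least $d(\bff_\alpha,\bg_\alpha)+d(\bv,\bv')=2t+d(\bv,\bv')$, which proves~(\ref{eq:sep}).

Fix $\alpha_0\in\cX$. Choose any $\bv_{\alpha_0}\in\Z_m^{n-n_0}$, let $\bu$ be this word without its last symbol, and choose $\bv_\alpha\in I_1(\bu)$ for every other $\alpha$. There are at least $m^{n-n_0}(n-n_0)^{|\cX|-1}$ such tuples. Since $d_\ell(\bv_\alpha,\bv_\beta)\le1$, Lemma~\ref{lem:gadget} shows that
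$$\{\bff_\alpha\bs\bv_\alpha,\ \bg_\alpha\bs\bv_\alpha : \alpha\in\cX\}$$
is an anticode with diameter $t$. By~(\ref{eq:sep}), no maximal anticode contains the sets of two different tuples. Hence $\kappa(m,t)\ge|\cX|-1$.
\end{IEEEproof}

At most $m^n(mn^2)^{t(k-1)}$ nonempty anticodes have $k$ or fewer codewords. Comparing this with Theorem~\ref{thm:order} gives the following.

\begin{corollary}
For fixed $m\ge2$ and $t\ge1$, all but a fraction $O(n^{-2t})$ of the maximal anticodes with diameter $t$ have more than $\kappa(m,t)/(2t)$ codewords. As $t\to\infty$, this threshold is at least $t^{(1-o(1))t}$.
\end{corollary}

\section{Anticodes with Diameter One}
\label{sec:one}

In this section $t=1$, the alphabet size $m\ge2$ is fixed, and implied constants may depend on $m$.

\subsection{The Structure of a Typical Anticode}

\begin{definition}
Let $\ba_k$ and $\bar\ba_k$ be the two alternating words of length $k\ge1$ on a given pair of symbols. A \textbf{\emph{quadruple}} is a set of the form
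\begin{equation}\label{eq:quad}
\{\bp\sigma\bw\ba_k\bs,\ \bp\sigma\bw\bar\ba_k\bs,\ \bp\bw\ba_{k+1}\bs,\ \bp\bw\bar\ba_{k+1}\bs\},
\end{equation}
where $\sigma\in\Z_m$ and $\bp,\bw,\bs$ are words, or a set obtained from~(\ref{eq:quad}) by reversing every word. It is \textbf{\emph{proper}} if $\bw$ can be chosen nonempty with $w_1\ne\sigma$. A maximal anticode is \textbf{\emph{exceptional}} if it is neither a sphere nor a quadruple.
\end{definition}

Both $\ba_k$ and $\bar\ba_k$ are subsequences of both $\ba_{k+1}$ and $\bar\ba_{k+1}$, so a quadruple is an anticode with diameter one. A proper quadruple has four distinct words. An example is $\{010,011,101,110\}$.

We say that an anticode $\cB$ \emph{splits} if each of its words can be written as $\bx=\bx^L\bx^R$, where neither the left parts nor the right parts are all equal, and
$$d(\bx,\by)=d(\bx^L,\by^L)+d(\bx^R,\by^R)\quad\text{for all }\bx,\by\in\cB.$$

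\begin{lemma}\label{lem:split}
An anticode with diameter one that splits is either contained in a sphere or is a quadruple.
\end{lemma}
\begin{IEEEproof}
Group the words by the lengths of their left parts. Within a group both summands above are even and their sum is at most two. Hence any two words of a group agree on the left or on the right, and so the whole group has a constant left part or a constant right part. In particular, there is more than one group.

If two left parts differ in length by $j$, then so do the right parts, and hence $j\le1$. Thus there are exactly two groups, $\cB_1$ with the longer left parts and $\cB_0$ with the shorter ones. For all $\bx\in\cB_1$ and $\by\in\cB_0$,
$$\by^L\in D_1(\bx^L),\qquad \bx^R\in D_1(\by^R).$$
Fix such $\bx$ and $\by$.

\noindent\textbf{Case 1 -} $\cB_1$ is constant on the left and $\cB_0$ on the right. Then $\cB\subseteq D_1(\bx^L\by^R)$.

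\noindent\textbf{Case 2 -} $\cB_1$ is constant on the right and $\cB_0$ on the left. Then $\cB\subseteq I_1(\by^L\bx^R)$.

\noindent\textbf{Case 3 -} Neither case holds. Then both groups have at least two words and are constant on the same side. By reversal we may assume that this is the left side. Lemma~\ref{lem:two}, applied to the right parts, shows that each group has exactly two words and that $\cB$ has the form~(\ref{eq:quad}).
\end{IEEEproof}

\begin{lemma}\label{lem:exc}
The sum of $|\cA|^4$ over all exceptional anticodes $\cA\subseteq\Z_m^n$ is $O(nm^n)$.
\end{lemma}
\begin{IEEEproof}
Let $\cA$ be exceptional. Since it is maximal, it is contained in no sphere. Let $i$ and $j$ be the first and last positions in which its words do not all agree, and let $\lambda=j-i+1$. Choose $\cB\subseteq\cA$, of size at most an absolute constant $H$, such that
\begin{enumerate}
\item $\cA=\bigcap_{\bx\in\cB}L_1(\bx)$;
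\item the words of $\cB$ do not all agree in position $i$, nor in position $j$;
\item $\cB$ is contained in no sphere;
\item $|\cB|\ge\min\{|\cA|,5\}$.
\end{enumerate}
Corollary~\ref{cor:helly} gives 1). For 3), two distinct words lie in at most four spheres by Lemma~\ref{lem:two}, and we add a codeword outside each of these. By 3), 4), and Lemma~\ref{lem:split}, $\cB$ does not split.

Fix $\bx\in\cB$ and an optimal alignment for every pair of words in $\cB$. Use windows with $R=6$, and consider the loops $\bx\to\by\to\by'\to\bx$ for all $\by,\by'\in\cB$. Suppose that $\bx_{[i,j]}$ contains more than $6H^2$ disjoint aperiodic windows. By Lemma~\ref{lem:win}, one of them survives all these loops and always returns to its own place. Cut every word of $\cB$ after the first symbol of its image of this window. All the chosen alignments respect the cuts, so the distances are additive. By 2), neither the left parts nor the right parts are all equal. Thus $\cB$ splits, a contradiction.

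Hence $\bx_{[i,j]}$ contains $O(1)$ aperiodic windows. By Lemma~\ref{lem:win}, it is a concatenation of $O(1)$ words with period at most $6$, and there are $O(\lambda^{O(1)})$ such words. Every other codeword agrees with $\bx$ outside $[i,j]$, and inside this interval it is at FLL distance one from $\bx_{[i,j]}$. So $|\cA|\le m\lambda^2$, and given $\bx$, $i$, and $j$ there are at most $(m\lambda^2)^H$ choices for $\cB$, which determines $\cA$.

For each $\lambda$ there are at most $n$ choices for $i$ and $m^{n-\lambda}$ choices for the symbols outside $[i,j]$. The required sum is therefore
$$O\Big(nm^n\sum_{\lambda\ge1}\lambda^{O(1)}m^{-\lambda}\Big)=O(nm^n),$$
as claimed.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
There are $\frac{m-1}{2}n^2m^n+O(nm^n)$ quadruples in $\Z_m^n$. All but $O(nm^n)$ of them are proper and are maximal anticodes.
\end{lemma}
\begin{IEEEproof}
For given $k$ and $\bw$ there are $O(nm^{n-k-|\bw|})$ sets of the form~(\ref{eq:quad}). Hence any restriction that leaves only $O(|\bw|+1)$ words $\bw$ of each length leaves $O(nm^n)$ sets. Initial symbols $\sigma$ of $\bw$ can be moved into $\bp$, so a quadruple is proper unless $\bw$ is a power of $\sigma$. Thus only $O(nm^n)$ quadruples are not proper.

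Consider~(\ref{eq:quad}) with $w_1\ne\sigma$. The first position in which the four words do not all agree is $|\bp|+1$, and it divides them into two pairs. The words of each pair differ exactly on an interval, on which they alternate. The two intervals have lengths $k$ and $k+1$, and both end in position $n-|\bs|$. So the set determines $\bp$, $\sigma$, $\bw$, $k$, $\bs$, and the pair of alternating symbols. For each $k$ there are $\binom{n-k}{2}$ choices for the lengths of $\bp,\bw,\bs$. The number of these sets is therefore
\begin{align*}
\sum_{k=1}^{n-2}\binom{n-k}{2}&\binom m2m(m-1)\,m^{n-k-2}\\
&=\frac{m-1}{4}n^2m^n+O(nm^n).
\end{align*}

There are equally many reversed sets. Suppose that a set is of both kinds. Two of its words that agree in position $n-|\bs|$ have the form $\bp\sigma\bw\ba_k\bs$ and $\bp\bw\tau\ba_k\bs$ for a symbol $\tau$. By the reversed description, they differ exactly on an interval on which they alternate. Comparing $\sigma\bw$ with $\bw\tau$ shows that $\bw$ is an alternating word followed by a run. Hence there are $O(nm^n)$ such sets, and the count follows.

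Finally, no sphere contains a proper quadruple. Indeed, apply Lemma~\ref{lem:two} to the first two and to the last two words in~(\ref{eq:quad}). The center of the sphere would have to begin with both $\bp\sigma$ and $\bp w_1$. So a proper quadruple that is not maximal is a four-element subset of an exceptional anticode. By Lemma~\ref{lem:exc}, there are $O(nm^n)$ such subsets.
\end{IEEEproof}

There are at most $m^{n-1}+m^{n+1}$ spheres in $\Z_m^n$. Together with Lemmas~\ref{lem:exc} and~\ref{lem:count}, this proves the main theorem of the section.

\begin{theorem}\label{thm:one}
For every fixed $m\ge2$,
$$M_m(n,1)=\frac{m-1}{2}\,n^2m^n+O(nm^n),$$
and so $\kappa(m,1)=2$. All but a fraction $O(1/n)$ of the maximal anticodes with diameter one are proper quadruples.
\end{theorem}

\subsection{The Average Size of a Maximal Anticode}

\begin{theorem}\label{thm:avg}
For every fixed $m\ge2$, the average size of a maximal anticode with diameter one in $\Z_m^n$ is $4+O(1/n)$.
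\end{theorem}
\begin{IEEEproof}
Sum $|\cA|-4$ over all maximal anticodes. Proper quadruples contribute zero. There are $O(m^n)$ spheres, each of size $O(n)$. The other quadruples and the exceptional anticodes contribute $O(nm^n)$ in absolute value, by Lemmas~\ref{lem:count} and~\ref{lem:exc}. The sum is therefore $O(nm^n)$, and by Theorem~\ref{thm:one} it has $\Theta(n^2m^n)$ terms.
\end{IEEEproof}

\noindent\textbf{Note:} For $t\ge2$ we do not determine $\kappa(m,t)$ exactly, and we do not know whether the average size stays bounded as $n\to\infty$.

\end{document}
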